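# ON THE LIMITS OF ADAPTATION FOR NONPARAMETRIC CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

Confidence intervals with uniform coverage cannot adapt to the smoothness of a density, but shape restrictions can make some adaptation possible. The largest gain that any convex, translation invariant restriction can provide is determined. If optimal fixed-length intervals have length of order $n^{-r}$, then every interval with uniform coverage has expected length at least of order $n^{-(1-r)/(3-4r)}$ at every interior density. In particular, no such restriction that allows a discontinuity can improve on the cube root rate. In $d$ dimensions the gain is at most $d$ derivatives, and at most one if the restriction is also preserved by linear contractions. These bounds are attained. An averaged form of the bound holds for convex classes with no invariance at all.

**1. Introduction.** A central question in nonparametric inference is how far the length of a confidence interval can reflect the regularity of the function that generated the data. Suppose that $X_1,\dots,X_n$ are i.i.d. with density $f$ on $Q=[-\frac12,\frac12]^d$, and that $C_n$ is a confidence interval for $f(0)$ with

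$$\inf_{f\in\mathscr F}P_f(f(0)\in C_n)\ge 1-\alpha, \tag{1}$$

where $0<\alpha<1$. Write $\mu$ for Lebesgue measure and $\ell_n$ for the infimum of the lengths of fixed-length intervals satisfying (1). If $\mathscr F$ is a Hölder class of order $\beta$, then $\ell_n$ is of order

$$n^{-\beta/(2\beta+d)}, \tag{2}$$

which we call the rate of $\beta$ derivatives. See Donoho (1994) for the theory of fixed-length intervals.

Two kinds of results are known for random-length intervals. The first kind is negative. Low (1997) showed that when $\mathscr F$ is defined by a bound on a derivative, the expected length is at least of order $\ell_n$ at every density interior to the class, however smooth. Armstrong and Kolesár (2018) gave sharp bounds of this type at the center of any centrosymmetric convex class.

The second kind concerns one-sided restrictions. Low (1997) pointed out that adaptation becomes possible for monotone densities of Lipschitz order at most 1, as shown by Hengartner and Stark (1995). Adaptive procedures under monotonicity or convexity were later given by Dümbgen (2003), Cai and Low (2004) and Cai, Low and Xia (2013), and in several dimensions by Kwon and Kwon (2020) and Datta, Mukherjee and Sen (2024). Except at functions where the restriction binds, the gain in all of this work is at most one derivative: from 0 to 1 under monotonicity, and from 1 to 2 under convexity.

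It is natural to ask whether a better chosen restriction could gain more, and perhaps restore full adaptation. Cai and Low (2004) express the optimal length for a given pair of classes through a modulus of continuity. That modulus must be computed class by class, and as far as we know no general limit has been given for classes that are not symmetric.

We shall show that there is such a limit. Suppose that $\mathscr F$ is defined by any convex, translation invariant restriction satisfying a mild growth condition. Then for *every* interior density $f_0$ there is a $c>0$ such that (1) implies

$$E_{f_0}\mu(C_n)\ge c\min\left\{\left(\frac Nn\right)^{1/2}\ell_N,\ \left(\frac{\ell_N}{n}\right)^{1/3}\right\}\qquad\text{for all } n,N\ge1. \tag{3}$$

Thus a pair of densities that are hard to distinguish, wherever in the class it lies, forces the interval to be long throughout the interior. If $\ell_n$ is of order $n^{-r}$, then (3) gives

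$$E_{f_0}\mu(C_n)\ge c\,n^{-(1-r)/(3-4r)}. \tag{4}$$

When $\ell_n$ has the rate of $\beta$ derivatives, (4) is the rate of $\beta+d$ derivatives. The values $r=0$ and $r=1/3$ give $n^{-1/3}$ and $n^{-2/5}$. The familiar rates for monotone and for convex densities on the line are therefore the best that any restriction with the same minimax rate can offer.

Section 2 gives an averaged version of (3) which uses no invariance. Section 3 proves (3), and shows that the gain is at most one derivative for restrictions preserved by linear contractions. Section 4 gives, for each $d$ and each $\beta>0$, a restriction under which one interval gains the full $d$ derivatives.

**2. Lower bounds for convex classes.** In this section $\mathscr F$ is a convex set of densities with respect to a probability measure $\nu$ on an arbitrary space, and $\|\cdot\|$ is the $L_2(\nu)$ seminorm. Functions are defined at every point and are not identified when they agree almost everywhere. Confidence sets are based on $n$ observations and are assumed to be jointly measurable. Put $\kappa=2(1-\alpha)^{-2}$.

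The first lemma is the argument of Low (1997), with the chi-square distance in place of total variation.

LEMMA 1. *Suppose that $C$ covers the linear functional $Tf$ with probability at least $1-\alpha$ over $\mathscr F$. If $f_0,f_1\in\mathscr F$ and $\chi^2=\int(f_1-f_0)^2/f_0\,d\nu<\infty$, then*

$$|Tf_1-Tf_0|\le\kappa\max(1,\sqrt n\,\chi)\,E_{f_0}\mu(C). \tag{5}$$

PROOF. Let $f_\lambda=f_0+\lambda(f_1-f_0)$ and $a=\max(1,\sqrt n\,\chi)$. For $0\le\lambda\le1$ the Cauchy–Schwarz inequality gives

$$(1-\alpha)^2\le(1+\lambda^2\chi^2)^nP_{f_0}(Tf_\lambda\in C)\le e^{a^2\lambda^2}P_{f_0}(Tf_\lambda\in C).$$

By Fubini's theorem, $E_{f_0}\mu(C)\ge|Tf_1-Tf_0|(1-\alpha)^2\int_0^{1/a}e^{-a^2\lambda^2}d\lambda$. The integral exceeds $1/(2a)$. □

The next lemma supplies a substitute for a center of symmetry. It is a variant of the comparison between inner and outer radii of a convex set due to Pukhov (1979) and Perel'man (1987). Krieg, Novak and Ullrich (2024) use related comparisons to limit the gain from choosing measurements sequentially.

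LEMMA 2. *Suppose that $\mathscr F$ is bounded in $L_2(\nu)$. Let $\varepsilon>0$ and let $N$ be a positive integer. There are $\bar f\in\mathscr F$ and a space $V$, spanned by $m\le N$ orthonormal functions, such that:*

(a) *$\bar f+v\in\mathscr F$ whenever $v\in V$ and $\|v\|\le\varepsilon$;*

(b) *if $m<N$, each $f\in\mathscr F$ can be written as $\bar f+v+4(m+2)u$, where $v\in V$, $u\perp V$, $\|u\|\le\varepsilon$ and $\bar f+u\in\mathscr F$.*

PROOF. For $0\le m\le N$ and $f_0,\dots,f_m\in\mathscr F$, let

$$S(f_0,\dots,f_m)=\frac{\operatorname{vol}(f_1-f_0,\dots,f_m-f_0)}{(m+1)!\,(2\varepsilon)^m}.$$

Here vol is the square root of the Gram determinant, and equals 1 if $m=0$. The function $S$ is symmetric in its arguments. Adjoining a point at distance $h$ from their affine span multiplies $S$ by $h/\{2(m+2)\varepsilon\}$.

The supremum of $S$ is finite and at least 1. Choose $m$ and $f_0,\dots,f_m$ attaining at least half of it. Let $\bar f$ be the average of the $f_i$, and let $V$ be the span of the $f_i-f_0$. Since $S>0$, the seminorm is a norm on $V$.

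Suppose that $m\ge1$, and let $h_i$ be the distance of $f_i$ from the affine span of the other points. Deleting $f_i$ at most doubles $S$, so $h_i\ge(m+1)\varepsilon$. Adding $v\in V$ to $\bar f$ changes its $i$th barycentric coordinate by at most $\|v\|/h_i$. This proves (a), which is trivial if $m=0$.

For (b), write $f=\sum\lambda_if_i+z$ with $\sum\lambda_i=1$ and $z\perp V$. Adjoining $f$ at most doubles $S$, so $\|z\|\le4(m+2)\varepsilon$. Replacing $f_i$ by $f$ multiplies $S$ by at least $|\lambda_i|$, so $|\lambda_i|\le2$. Put $t=1/\{4(m+2)\}$ and $u=tz$. Then

$$\bar f+u=tf+\sum_{i=0}^m\left(\frac1{m+1}-t\lambda_i\right)f_i$$

is a convex combination of members of $\mathscr F$. □

The minimax difficulty of estimating $f(x)$ is described by the modulus of Donoho and Liu (1991). This modulus and its root mean square are

$$\omega_x(\delta)=\sup\{|f(x)-g(x)|:f,g\in\mathscr F,\ \|f-g\|\le\delta\},\qquad \bar\omega(\delta)=\left(\int\omega_x(\delta)^2d\nu(x)\right)^{1/2}. \tag{6}$$

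The inner integral is used if the integrand is not measurable.

THEOREM 1. *Let $\mathscr F$ be a uniformly bounded convex class containing the density 1, and let $\delta\ge n^{-1/2}$. There is an $f^*\in\mathscr F$ with the following property. Suppose that for each $x$ the set $C(x)$ covers $f(x)$ with probability at least $1-\alpha$ over $\mathscr F$. Then for $0<\theta\le1$ and every $f_0\in\theta f^*+(1-\theta)\mathscr F$,*

$$\left(\int\{E_{f_0}\mu(C(x))\}^2d\nu(x)\right)^{1/2}\ge\frac{\theta(1-\alpha)^2}{136}\min\left\{\frac{\bar\omega(\delta)}{\delta\sqrt n},\ \left(\frac{\bar\omega(\delta)}n\right)^{1/3}\right\}. \tag{7}$$

PROOF. Apply Lemma 2 with $\varepsilon=n^{-1/2}$ and with $N$ so large that $(N/n)^{1/2}\ge(\bar\omega(\delta)/n)^{1/3}$. Set $f^*=(\bar f+1)/2$ and $b(x)=2\kappa\theta^{-1}E_{f_0}\mu(C(x))$.

Suppose that $\bar f+u\in\mathscr F$ and $\|u\|\le\varepsilon$. Then $f_1=f_0+\theta u/2$ belongs to $\mathscr F$, and $\chi^2\le1/n$ because $f_0\ge\theta/2$. By Lemma 1,

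$$|u(x)|\le b(x)\qquad\text{for all }x. \tag{8}$$

Let $e_1,\dots,e_m$ be an orthonormal basis of $V$. Part (a) and (8) give $\sum e_i(x)^2\le nb(x)^2$, and so $m\le n\|b\|^2$. If $m=N$, this proves (7).

If $m<N$, decompose $f$ and $g$ as in (b). Their components in $V$ differ in norm by at most $\|f-g\|$. Hence (a) and (8) give

$$\omega_x(\delta)\le b(x)\{\delta\sqrt n+8(m+2)\}\le b(x)\{17\delta\sqrt n+8n\|b\|^2\}. \tag{9}$$

It follows that $\bar\omega(\delta)\le17\delta\sqrt n\|b\|+8n\|b\|^3$. One of these two terms is at least $\bar\omega(\delta)/2$, which yields (7). □

**3. Bounds for shape restricted densities.** In Theorem 1 the length is averaged over $x$, and $f^*$ depends on $n$ and $\delta$. Both features can be removed when the restriction treats all locations alike. From now on the sample space is $Q$ and $\nu$ is Lebesgue measure.

By a *shape restriction* we mean a convex set $\mathscr S$ of Borel functions on $\mathbb R^d$ with two properties. First, $g_t=g(t+\cdot)\in\mathscr S$ whenever $g\in\mathscr S$ and $t\in\mathbb R^d$. Second, for some integer $k\ge0$ and some $M$,

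$$\mathscr S=\mathscr S_0+\mathscr P,\qquad\mathscr S_0=\{g\in\mathscr S:|g(x)|\le M(1+|x|)^k\text{ for all }x\}, \tag{10}$$

where $\mathscr P$ is the space of polynomials of degree less than $k$, and $\mathscr P=\{0\}$ if $k=0$. Every uniformly bounded class satisfies (10) with $k=0$. The convex functions with a given Lipschitz constant satisfy it with $k=1$, and functions with a given bound on their $k$th derivatives also satisfy it.

Let $\mathscr F$ be the set of densities on $Q$ which are restrictions of members of $\mathscr S$. These densities are uniformly bounded, since their polynomial parts are bounded in $L_1(Q)$.

Call $f_0\in\mathscr F$ *interior* if $\inf_Qf_0>0$ and the following holds for some $\eta>0$ and some integer $K$. Whenever $1\le\lambda\le1+\eta$ and $v$ is a smooth function on $\mathbb R^d$ whose derivatives of order $0,\dots,K$ are bounded by $\eta$, the function $\lambda f_0+v$ agrees on $Q$ with a member of $\mathscr S$.

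For a derivative bound this is the condition $\|f_0^{(k)}\|_\infty<M$ of Low (1997). For decreasing functions with values in $[0,M]$, it holds if $0<f_0<M$ on $Q$ and $f_0(x)+cx$ is decreasing for some $c>0$. An interior density need not be smooth.

Define

$$\omega(\delta)=\sup\{|g(0)-g'(0)|:g,g'\in\mathscr S,\ \|g-g'\|\le\delta\}, \tag{11}$$

which is finite by (10). Below, $c$ and $D$ denote positive constants which may change from line to line. They may depend on $\mathscr S$, $f_0$ and $\alpha$, but not on $n$, $\delta$ or the confidence interval. Kernels in $L_2(Q)$ are extended by zero outside $Q$.

We use the following form of the duality behind the linear estimators of Donoho (1994) and Cai and Low (2004).

LEMMA 3. *Let $b\ge0$, and let $U$ be a convex set of bounded Borel functions on $Q$ such that $u(0)\le b(1+\sqrt n\|u\|)$ on $U$. There is a $\psi\in L_2(Q)$ with $\|\psi\|\le b\sqrt n$ such that $u(0)-\psi*u(0)\le b$ on $U$.*

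PROOF. In $L_2(Q)\times\mathbb R$, the convex set $\{(u,u(0)-b):u\in U\}$ does not meet the open convex cone $\{(v,y):y>b\sqrt n\|v\|\}$. Hence some continuous linear functional is nonpositive on the set and positive on the cone. Since $(0,1)$ is in the cone, it can be normalized to the form $y-\psi*v(0)$. Positivity on the cone gives $\|\psi\|\le b\sqrt n$. □

Take $U=\mathscr S-\mathscr S$ and $b=\omega(n^{-1/2})$. The bias of $n^{-1}\sum\psi(-X_i)$ then varies by at most $b$ over $\mathscr F$, and its variance is at most $Db^2$. Chebyshev's inequality gives

$$\ell_n\le D\omega(n^{-1/2}). \tag{12}$$

Inequality (3) therefore follows from the next theorem on taking $\delta=N^{-1/2}$.

THEOREM 2. *Let $\mathscr S$ be a shape restriction and $f_0$ an interior density. There is a $c>0$ such that, for every $n$, every $C_n$ satisfying (1) and every $\delta>0$,*

$$E_{f_0}\mu(C_n)\ge c\min\left\{\frac{\omega(\delta)}{\delta\sqrt n},\ \left(\frac{\omega(\delta)}n\right)^{1/3}\right\}. \tag{13}$$

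PROOF. We first show that a short interval at $f_0$ confines every member of $\mathscr S$ between two linear smoothers whose gap is small on average. We then pass from the average of the gap to its maximum.

*Step 1. Perturbations of $f_0$.* Assume that $L=E_{f_0}\mu(C_n)$ is finite. Apply Lemma 1 to $f_0+v$, where $v$ is a fixed small smooth function with $\int_Qv=0$ and $v(0)\ne0$. This gives $L\ge cn^{-1/2}$.

Fix a smooth, compactly supported probability density $\rho$ which is positive on $Q$. Let $U$ be the convex hull of

$$\{g-\rho*g':g,g'\in\mathscr S_0\}\cup\{p\in\mathscr P:\|p\|\le1\}.$$

Its members are uniformly bounded on $Q$. Write $\bar u=\int_Qu$. We claim that, for some $\tau>0$, $f_0+\tau(u-\bar u)\in\mathscr F$ for all $u\in U$.

For small $\tau$ these functions are densities, and by convexity it is enough to consider the two sets generating $U$. If $u=g-\rho*g'$, then

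$$f_0+\tau(u-\bar u)=\tau g+(1-\tau)\left\{\frac{f_0}{1-\tau}-\frac{\tau(\rho*g'+\bar u)}{1-\tau}\right\}.$$

Multiply $\rho*g'+\bar u$ by a fixed smooth, compactly supported function equal to 1 on $Q$. The product has uniformly bounded derivatives of order at most $K$. Since $f_0$ is interior, the term in braces agrees on $Q$ with a member of $\mathscr S$ when $\tau$ is small. The case $u\in\mathscr P$ follows in the same way from the definition with $\lambda=1$. This proves the claim.

Lemma 1 now gives $|u(0)-\bar u|\le DL(1+\sqrt n\|u\|)$. Also $|\bar u|\le\|u\|\le DL\sqrt n\|u\|$. Hence, with $b=DL$,

$$|u(0)|\le b(1+\sqrt n\|u\|)\quad\text{for }u\in U,\qquad m:=nb^2\ge1. \tag{14}$$

The rest of the proof uses only (14).

*Step 2. Two smoothers.* Apply Lemma 3 to $U$ and to $-U$. We obtain kernels $\psi_+$ and $\psi_-$ for which the functionals $B_\pm(u)=u(0)-\psi_\pm*u(0)$ satisfy $B_+\le b$ and $B_-\ge-b$ on $U$. In particular, $|B_\pm(p)|\le b\|p\|$ on $\mathscr P$.

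By adding to each kernel a polynomial on $Q$ of norm at most $b$, we may arrange that $B_\pm$ vanish on $\mathscr P$. This changes $B_\pm$ by at most $Db$ on $U$, and leaves $\|\psi_\pm\|^2\le4m$. Since $\rho*\mathscr P\subset\mathscr P$, it follows from (10) that

$$B_+(g)\le B_+(\rho*g')+Db,\qquad B_-(g)\ge B_-(\rho*g')-Db\qquad\text{for all }g,g'\in\mathscr S. \tag{15}$$

Both functionals are bounded on $\mathscr S$, again by (10). Put $a_+=\sup_{\mathscr S}B_+$ and $a_-=\inf_{\mathscr S}B_-$. Translation invariance shows that every $g\in\mathscr S$ satisfies

$$a_-+\psi_-*g\le g\le a_++\psi_+*g\qquad\text{on }\mathbb R^d. \tag{16}$$

Fix $g\in\mathscr S$ and set

$$z=g-a_--\psi_-*g,\qquad w=a_+-a_-+(\psi_+-\psi_-)*g.$$

Then $0\le z\le w$ and $w$ is continuous. Since $w(t)=a_+-B_+(g_t)+B_-(g_t)-a_-$, the number $W=\sup w$ is finite. By Fubini's theorem and (15),

$$\rho*w(t)=a_+-B_+(\rho*g_t)+B_-(\rho*g_t)-a_-\le Db.$$

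As $\rho$ is bounded below on $Q$,

$$\int_{t+Q}w\le Db\qquad\text{for every }t. \tag{17}$$

*Step 3. Counting frequencies.* Write $\hat h(\xi)=\int h(x)e^{-2\pi i\xi\cdot x}dx$. Choose a Schwartz function $\varphi$ such that $\hat\varphi$ has compact support in $(-1,1)^d$ and $\sum_{\xi\in\mathbb Z^d}\hat\varphi(\cdot-\xi)=1$. Choose a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-1,1]^d$. For $\xi\in\mathbb Z^d$ put $\varphi_\xi(x)=e^{2\pi i\xi\cdot x}\varphi(x)$, and define $\zeta_\xi$ likewise. Then $\zeta_\xi*\varphi_\xi=\varphi_\xi$, and $\int\varphi_\xi=0$ for $\xi\ne0$.

Let $h$ be bounded or square integrable. Up to factors of modulus 1, the numbers $\varphi_\xi*h(x)$ are the Fourier coefficients of the periodization of $\varphi(x-\cdot)h$. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$\sum_\xi|\varphi_\xi*h(x)|^2\le D\int|\varphi(x-y)|\,|h(y)|^2dy. \tag{18}$$

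The same holds with $\zeta$ in place of $\varphi$. Define

$$\|h\|_*^2=\int_{\mathbb R^d}|h(x)|^2(1+|x|)^{-2k-2d}dx,\qquad p(H)^2=\int_{\mathbb R^d}|H(x)|^2(1+|x|)^{2k+4d}dx.$$

Translation by $y$ multiplies $\|h\|_*$ by at most $(1+|y|)^{k+d}$. By the Cauchy–Schwarz and Minkowski inequalities, there is thus a constant $D_0$ such that

$$|H*h(0)|\le p(H)\|h\|_*,\qquad\|H*h\|_*\le D_0\,p(H)\|h\|_*. \tag{19}$$

Put $p_\xi=p(\zeta_\xi*\psi_+)+p(\zeta_\xi*\psi_-)$. The kernels are supported in $Q$, so (18) yields

$$\sum_\xi p_\xi^2\le D(\|\psi_+\|^2+\|\psi_-\|^2)\le Dm. \tag{20}$$

Call $\xi$ *exceptional* if $\xi=0$ or $D_0p_\xi>1/2$. There are at most $Dm$ exceptional points, and they do not depend on $g$. For any other $\xi$,

$$\varphi_\xi*g=\varphi_\xi*z+(\zeta_\xi*\psi_-)*(\varphi_\xi*g).$$

By (10), $\|\varphi_\xi*g\|_*$ is finite. Hence (19) gives

$$\|\varphi_\xi*g\|_*\le2\|\varphi_\xi*z\|_*\qquad\text{if }\xi\text{ is not exceptional.} \tag{21}$$

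*Step 4. The maximum of the gap.* By (17), $|\varphi_\xi*w(0)|\le Db$ for every $\xi$. If $\xi$ is not exceptional, then

$$\varphi_\xi*w=\{\zeta_\xi*(\psi_+-\psi_-)\}*(\varphi_\xi*g),$$

so that (19) and (21) give $|\varphi_\xi*w(0)|\le2p_\xi\|\varphi_\xi*z\|_*$. Since $z^2\le Ww$, it follows from (17) and (18) that $\sum_\xi\|\varphi_\xi*z\|_*^2\le DWb$. Summing separately over the two kinds of points and using (20), we get

$$\sum_\xi|\varphi_\xi*w(0)|\le Dmb+D(mbW)^{1/2}.$$

Replacing $g$ by $g_t$ does not change $W$, so the same bound holds at every point $t$. The series $\sum\varphi_\xi*w$ converges to $w$ in the sense of distributions, and $w$ is continuous. Hence $W\le Dmb+D(mbW)^{1/2}$. Since $W$ is finite,

$$W\le Dmb=Dnb^3. \tag{22}$$

Thus $0\le g(0)-a_--\psi_-*g(0)\le Dnb^3$ for all $g\in\mathscr S$. Subtracting these inequalities for two members of $\mathscr S$ gives

$$\omega(\delta)\le2b\delta\sqrt n+Dnb^3.$$

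Since $b=DL$, this proves (13). □

COROLLARY. *Let $f_0$ be interior and suppose that $C_n$ satisfies (1).*

(a) *If $\ell_n\ge cn^{-r}$ for all $n$, where $0\le r\le1/2$, then (4) holds.*

(b) *If $\mathscr S$ contains a discontinuous function, then $E_{f_0}\mu(C_n)\ge cn^{-1/3}$.*

PROOF. In (a), inequality (12) gives $\omega(\delta)\ge c\delta^{2r}$ for $\delta\le1$. Take $\delta=n^{-1/(6-8r)}$ in (13). In (b), let $g$ be discontinuous at $x$. Since $\|g_t-g_x\|\to0$ as $t\to x$, we have $\inf_{\delta>0}\omega(\delta)>0$. Take $\delta=n^{-1/6}$. □

Some restrictions, such as convexity, do not depend on the choice of coordinates. For these the gain is at most one derivative in every dimension.

THEOREM 3. *Let $\mathscr S$ be a shape restriction consisting of continuous functions. Suppose that $g(A\,\cdot)\in\mathscr S$ whenever $g\in\mathscr S$ and $A$ is a $d\times d$ matrix of operator norm at most 1. If intervals satisfying (1) have $E_{f_0}\mu(C_n)=O(n^{-\gamma/(2\gamma+d)})$ at some interior density, where $\gamma>1$, then*

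$$\ell_n=O\big(n^{-(\gamma-1)/(2(\gamma-1)+d)}\big).$$

PROOF. Here (14) holds with $b=Dn^{-\gamma/(2\gamma+d)}$, so there are at most $Dn^{d/(2\gamma+d)}$ exceptional points. By (17), $|\varphi_\xi*z|\le Db$ everywhere. Using (19) with $H=\zeta_\xi$, then (21) and translation invariance, we obtain

$$\|\varphi_\xi*g\|_\infty\le Db\qquad\text{for all }g\in\mathscr S\text{ and all nonexceptional }\xi. \tag{23}$$

Fix $g\in\mathscr S_0$ and a unit vector $e$, and put $G(t)=g(te)$. Let $\varphi^1_j$, $j\in\mathbb Z$, be the one-dimensional versions of the $\varphi_\xi$.

For large $|j|$, take $n=\lfloor c|j|^{2\gamma+d}\rfloor$. If $c$ is small, the cubes of side 6 centered at the exceptional points have total volume less than that of the ball of radius $|j|$. There is then a vector $a$ with $0<|a|\le1$ such that no lattice point $\xi$ with $|\xi-ja|_\infty\le3$ is exceptional.

The function $\tilde g(x)=G(a\cdot x)$ belongs to $\mathscr S$. Set

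$$F(x)=(\varphi^1_j*G)(a\cdot x)=\int\varphi_j^1(t)\,\tilde g(x-ta/|a|^2)\,dt.$$

The Fourier transform of $F$ is supported on $\{\tau a:|\tau-j|\le1\}$. Thus $F$ is the sum of $\varphi_\xi*F$ over the at most $7^d$ points with $|\xi-ja|_\infty\le3$. By (23) applied to $\tilde g$, each term is bounded by $Db$. Hence

$$\|\varphi^1_j*G\|_\infty\le D|j|^{-\gamma}\qquad\text{for }|j|\ge j_0,$$

where $D$ and $j_0$ do not depend on $g$ or $e$.

Since $\gamma>1$ and $G$ is continuous, $G=\sum_j\varphi^1_j*G$ everywhere. Fix an integer $q>\max(\gamma,k)$. By Bernstein's inequality, the $q$th derivative of the $j$th term is at most $D|j|^{q-\gamma}$ for $|j|\ge j_0$. By (10), the remaining terms have uniformly bounded $q$th derivatives on $[-q,q]$. For $y=he$ with $0<h\le1$ it follows that

$$\left|\sum_{i=0}^q(-1)^i\binom qi g(iy)\right|\le Dh^q+D\sum_{j\ge1}j^{-\gamma}\min\{1,(jh)^q\}\le D|y|^{\gamma-1}.$$

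This extends to all $g\in\mathscr S$, since $q$th differences vanish on $\mathscr P$. Apply it to two members of $\mathscr S$, subtract, and average over $|y|\le h$. This gives $\omega(\delta)\le D(h^{\gamma-1}+h^{-d/2}\delta)$ for $h\le1/(2q)$. Optimizing over $h$ and using (12) completes the proof. □

**4. An example attaining the bounds.** Let $\beta>0$ and $s=\beta+d$. Put

$$\Lambda(\xi)=1+4\pi^2|\xi|^2,\qquad H_t(x)=e^{-t}(4\pi t)^{-d/2}e^{-|x|^2/(4t)},$$

so that $\hat H_t=e^{-t\Lambda}$. For $0\le h\le1$ define

$$G_h=\frac1{\Gamma(s/2)}\int_{h^2}^\infty t^{s/2-1}H_t\,dt.$$

Then $G_0$ is the Matérn density, with Fourier transform $\Lambda^{-s/2}$. It is continuous and bounded by $De^{-|x|/2}$.

Let $\mathscr S$ consist of the mixtures $G_0*\Pi$, where $\Pi$ is a nonnegative measure with $\Pi(t+Q)\le2$ for all $t$. This is a shape restriction with $k=0$. The uniform density is interior. Indeed, after multiplication by a fixed cutoff, a perturbation $v$ equals $G_0*v'$ with $\hat v'=\Lambda^{s/2}\hat v$, and $\|v'\|_\infty\le D\eta$ if $K>s+d$.

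We now construct smoothers of the kind appearing in (16). For $t\le h^2\le1$ we have $H_t\le e(h^2/t)^{d/2}H_{h^2}$. Hence

$$G_h\le G_0\le G_h+c_0h^sH_{h^2},\qquad c_0=\frac{2e}{\beta\,\Gamma(s/2)}.$$

For $0<h\le1$, let $\psi_h$ and $\tilde\psi_h$ be the even Schwartz functions with Fourier transforms $\Lambda^{s/2}\hat G_h$ and $c_0h^s\Lambda^{s/2}e^{-h^2\Lambda}$. Then $\psi_h*G_0=G_h$ and $\tilde\psi_h*G_0=c_0h^sH_{h^2}$. Every $g=G_0*\Pi$ in $\mathscr S$ therefore satisfies

$$\psi_h*g\le g\le\psi_h*g+\tilde\psi_h*g,\qquad 0\le\tilde\psi_h*g=c_0h^sH_{h^2}*\Pi\le Dh^\beta. \tag{24}$$

We claim that, for every $q\ge0$,

$$|\psi_h(x)|+|\tilde\psi_h(x)|\le D_q\,h^s(h+|x|)^{-s-d}(1+|x|)^{-q}. \tag{25}$$

Both Fourier transforms are bounded by $De^{-h^2\Lambda/2}$, so both functions are bounded by $Dh^{-d}$. This covers $|x|\le h$.

For $|x|>h$, let $R_t$ have Fourier transform $\Lambda^{s/2}e^{-t\Lambda}$. The derivatives of $\hat R_t$ of order $j$ are bounded by $D_j(1+|\xi|)^{s-j}$, uniformly in $t$. Split $\hat R_t$ smoothly into pieces on which $1+|\xi|$ is of order $2^i$, $i\ge0$, and integrate by parts. For any $j$, the $i$th piece contributes at most $D_j2^{i(s+d)}\min\{1,(2^i|x|)^{-j}\}$ to $|R_t(x)|$. Summing over $i$ gives

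$$|R_t(x)|\le D_q|x|^{-s-d}(1+|x|)^{-q}.$$

Now $\tilde\psi_h=c_0h^sR_{h^2}$. Also $\hat\psi_h=1-\Gamma(s/2)^{-1}\int_0^{h^2}t^{s/2-1}\hat R_t\,dt$, so that $\psi_h=-\Gamma(s/2)^{-1}\int_0^{h^2}t^{s/2-1}R_t\,dt$ away from the origin. This proves (25). The same formulas show that every derivative at 0 of $\hat\psi_h-1$, and of the Fourier transform of $\tilde\psi_h$, is $O(h^s)$.

For $f\in\mathscr F$ put $I_h=\int_Q\psi_hf$ and $J_h=\int_Q\tilde\psi_hf$. By (25), the kernels have absolute integral $O(h^s)$ outside $Q$. Hence (24) gives, for some constant $D_1$,

$$|f(0)-I_h|\le|J_h|+D_1h^s,\qquad|J_h|\le Dh^\beta. \tag{26}$$

Say that $f$ has $\gamma$ derivatives at 0 if $|f(x)-P(x)|\le M'|x|^\gamma$ on $Q$, for some $M'$ and some polynomial $P$ of degree less than $\gamma$. The moments of $\tilde\psi_h$ are $O(h^s)$, so (25) gives $\int_Q\tilde\psi_hP=O(h^s)$. Applying (25) to $f-P$ as well, we find that for $\gamma\ne s$

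$$|J_h|\le Dh^{\gamma'},\qquad\gamma'=\min(\gamma,s), \tag{27}$$

where $D$ now depends also on $\gamma$ and $M'$.

Let $n\ge2$ and split the sample into two halves. By (25), the averages of $\psi_h(X_i)$ and $\tilde\psi_h(X_i)$ over either half estimate $I_h$ and $J_h$ with standard deviations at most $D\sigma_h$, where $\sigma_h=(nh^d)^{-1/2}$. Let $\hat J_h$ be computed from the first half, and let $\hat h$ minimize

$$\hat r(h)=|\hat J_h|+h^s+\sigma_h\qquad\text{over }h\in\{1,\tfrac12,\tfrac14,\dots\}.$$

Let $\tilde I_h$ and $\tilde J_h$ be computed from the second half, and let $C_n$ be the interval

$$\tilde I_{\hat h}\pm\big(|\tilde J_{\hat h}|+D_1\hat h^s+D_2\sigma_{\hat h}\big).$$

For $D_2$ large, (26) and Chebyshev's inequality, applied conditionally on the first half, show that $C_n$ satisfies (1). Moreover,

$$E_f\mu(C_n)\le DE_f\big(|J_{\hat h}|+\hat h^s+\sigma_{\hat h}\big).$$

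Suppose that (27) holds, and let $h_*$ be a grid point of order $n^{-1/(2\gamma'+d)}$. If $\hat h<h_*$, bound $|J_{\hat h}|$ by (27), and otherwise compare it with $|\hat J_{\hat h}|$. In either case

$$|J_{\hat h}|+\hat h^s+\sigma_{\hat h}\le Dh_*^{\gamma'}+\hat r(h_*)+\sum_{h\ge h_*}|\hat J_h-J_h|.$$

The $\sigma_h$ form a geometric sequence, so the right side has expectation at most $D(h_*^{\gamma'}+\sigma_{h_*})$. This is the rate of $\gamma'$ derivatives. By (26), the same argument applies to every $f\in\mathscr F$ with $\gamma'=\beta$.

It remains to find $\ell_n$. Taking $h=n^{-1/(2\beta+d)}$ in (26) gives $\ell_n\le Dn^{-\beta/(2\beta+d)}$. For the converse, let $\tilde\psi_h^\pm$ be the positive and negative parts of $\tilde\psi_h$. Their integrals are bounded by (25). For a small constant $\tau$, the functions

$$f_\pm=1+\tau\left(G_0*\tilde\psi_h^\pm-\int_QG_0*\tilde\psi_h^\pm\right)$$

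belong to $\mathscr F$ and are at least $1/2$. Their difference is $\tau c_0h^s(H_{h^2}-\int_QH_{h^2})$. It has norm at most $Dh^{\beta+d/2}$, and for small $h$ its value at 0 is at least $ch^\beta$. Lemma 1 with $h=cn^{-1/(2\beta+d)}$ gives the matching lower bound. We have proved the following.

THEOREM 4. *For every $d\ge1$ and $\beta>0$ there is a shape restriction for which the uniform density is interior and $\ell_n$ is of exact order $n^{-\beta/(2\beta+d)}$. For this restriction a single sequence of intervals satisfies (1), has maximum expected length of order $\ell_n$, and has*

$$E_f\mu(C_n)=\begin{cases}O\big(n^{-\gamma/(2\gamma+d)}\big),&\text{if }\beta\le\gamma<\beta+d,\\[2pt] O\big(n^{-(\beta+d)/(2\beta+3d)}\big),&\text{if }\gamma>\beta+d,\end{cases}$$

*whenever $f\in\mathscr F$ has $\gamma$ derivatives at 0. In particular, the order of (4) is attained for every $0<r<1/2$.*

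REMARK 1. The other bounds of Section 3 are attained by the classical restrictions. For a bounded decreasing density on the line, $f(0)$ lies between the averages of $f$ over $[0,h]$ and $[-h,0]$. Taking $h$ of order $n^{-1/3}$ attains part (b) of the Corollary at Lipschitz densities.

Convex functions with a given Lipschitz constant satisfy the conditions of Theorem 3. Small multiples of $|x|$ and $\max(|x|,h)$, shifted to have integral 1, show by Lemma 1 that $\ell_n\ge cn^{-1/(2+d)}$. On the other hand, if $A_h$ is the average of $f$ over $hQ$, then $2A_h-A_{2h}\le f(0)\le A_h$, as in Cai, Low and Xia (2013). The gap is $O(h^2)$ at smooth densities, which gives the rate $n^{-2/(4+d)}$. Thus convexity is extremal for Theorem 3 in every dimension.

REMARK 2. A bound at an individual function requires some condition such as being interior. Under monotonicity the rate $n^{-1/2}$ is attained at a constant function; see Cai, Low and Xia (2013). Convexity of the class is also important. The self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010) permit adaptation over long ranges of smoothness, up to logarithmic factors, but they define classes that are not convex. The Corollary shows that no shape restriction in our sense can take their place at interior densities.

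REMARK 3. Theorem 2 also holds in the white noise model $dY=g\,dx+n^{-1/2}dW$ on $Q$, with $g\in\mathscr S$, since Lemma 1 holds there with $\chi=\|f_1-f_0\|$. In that model there is also a version for classes with no interior point. Suppose that $\rho*\mathscr S\subset\mathscr S$. Each $u\in U$ has the form $t(g-\rho*g')+(1-t)p$, so that $\rho*g'+u\in\mathscr S$. Lemma 1 then gives (14) with

$$b=n^{-1/2}+\kappa\sup_{g\in\mathscr S_0}E_{\rho*g}\mu(C_n).$$

Hence this quantity is at least the right side of (13). The supremum is over infinitely differentiable functions whose derivatives of each order are uniformly bounded on $Q$.
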